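\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sig}{\Sigma_2^{p}}
\newcommand{\eps}{\varepsilon}

\title{Minimal Repair of Reasoning Shortcuts:\\ Tight Inapproximability and Complexity Classifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning shortcut is a concept mapping that obeys the constraints of a neurosymbolic task but is not the intended one.
Takemura, Inoue and Nishino proved that ruling out shortcuts is coNP-complete, that counting them is \#P-complete, and that removing them with the fewest pinning constraints is NP-hard.
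We determine how well the last problem can be approximated.
For $m$ neural outputs and every $\eps>0$, minimal repair is $\Sig$-hard to approximate within $m^{1-\eps}$, whereas the factor $m$ is trivial with a solver.
This bound, together with the hardness of verification and counting, holds for bijective mappings even if every constraint only prescribes the sum of two digits, and also if the constraints act on disjoint pairs of outputs.
We then classify all three problems over every hereditary class of constraint graphs, and classify minimal repair over every finite Boolean constraint language as polynomial, NP-complete or $\Sig$-complete.
The same gap holds for defining sets of 3-CNF formulas and of graph colorings, which were known to be $\Sig$-hard to minimize exactly.
\end{abstract}

\section{Introduction}

A neurosymbolic learner is supervised through logical constraints on the concepts that it predicts.
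When several concept mappings obey the constraints, the learner may settle on an unintended one, called a \emph{reasoning shortcut} \cite{marconato}.
A direct remedy is to \emph{pin} some neural outputs to their intended concepts.
Each pin costs an annotation, so few pins should be used.

Takemura, Inoue and Nishino \cite{tin} model this situation as a constraint satisfaction problem (CSP) on a set $N$ of neural outputs.
In their classification, verification is coNP-complete, counting is \#P-complete and minimal repair is NP-hard.
The repair reduction drops their bijectivity assumption and uses constraints that pin many outputs at once.
They leave the approximation of minimal repair open.
Their greedy algorithm calls a solver repeatedly and never pins an output twice, so its approximation ratio is at most $|N|$.

We ask \emph{whether any algorithm can do substantially better, and which constraints are responsible for the difficulty}.
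Our results are as follows.
\begin{itemize}
\item \emph{Tight inapproximability}: It is $\Sig$-hard to tell whether $|N|^{\eps}$ single-output pins suffice or $|N|^{1-\eps}$ are needed (Theorem~\ref{thm:main}). Unless the polynomial hierarchy collapses, no polynomial-time algorithm improves on the ratio $|N|$ by a polynomial factor, even with a SAT oracle.
\item \emph{Hardness for digit addition}: Under bijectivity, constraints $\phi(n)+\phi(n')=c$ already produce this gap. They also make verification coNP-complete and counting \#P-complete (Theorem~\ref{thm:main}). These are the constraints of the MNIST-Half task.
\item \emph{A dichotomy for constraint graphs}: Under bijectivity, the complexity of all three problems on a hereditary graph class is decided by whether its matchings have bounded size (Theorem~\ref{thm:graphs}).
\item \emph{A trichotomy for binary concepts}: For each finite Boolean constraint language, minimal repair is polynomial, NP-complete, or $\Sig$-complete with the same gap (Theorem~\ref{thm:boolean}).
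\end{itemize}

The main obstacle is that \emph{every} output can be pinned, including the auxiliary outputs on which a reduction stores its witnesses.
Keeping a spare copy of the whole construction for each possible pin takes too much room for a near-linear gap.
We instead spread a shortcut over many small records in a sparse network, and route them around the pinned outputs.
We then express this network by sums, using the fact that outputs compete for digits.

\begin{example}[Motivating Example: Competition for Digits]
Take outputs $n_0,\dots,n_5$, digits $0,\dots,5$, the intended mapping $n_i\mapsto i$, and the constraints
\[
\phi(n_0)+\phi(n_3)=3,\quad \phi(n_2)+\phi(n_3)=5,\quad
\phi(n_1)+\phi(n_4)=5,\quad \phi(n_4)+\phi(n_5)=9 .
\]
The solutions are $(t,\,1-t',\,2+t,\,3-t,\,4+t',\,5-t')$ with $t\in\{0,1,2,3\}$ and $t'\in\{0,1\}$.
Without bijectivity, the two shifts are independent and a repair needs two pins.
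A bijection has digit sum $15$, which forces $t=t'$.
One pin then suffices, although no constraint joins the two components.
\end{example}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:framework} constructs the gap and transfers it to simple constraints.
Section~\ref{sec:complexity} gives an approximation algorithm and the complexity theorems, and Section~\ref{sec:conclusion} lists open problems.
The appendix contains the full proofs of the two classifications.

\section{Related Works}\label{sec:related}

\subsection{Reasoning Shortcuts}

Marconato et al.\ \cite{marconato} characterize reasoning shortcuts, and Bortolotti et al.\ \cite{rsbench} provide benchmarks and counting tools.
Our model and the three problems come from Takemura et al.\ \cite{tin}.
Xu \cite{xu} extends their symmetry analysis to heterogeneous domains and studies the complexity of detecting symmetries.
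We study the cost of removing shortcuts, whether or not a symmetry explains them.

\subsection{Defining Sets and Unique Solutions}

In combinatorics, a repair by single-output pins is called a \emph{defining set} or \emph{forcing set}.
The closest earlier result is due to Hatami and Maserrat \cite{hatami}: minimizing a defining set is $\Sig$-complete for 3-CNF formulas and for 3-colorings.
Thus $\Sig$-completeness for unrestricted constraints is not new.
Our contributions are the near-linear gap, the restricted constraint families and the classifications.
Demaine et al.\ \cite{fcp} prove related exact hardness results for puzzles.
Adams et al.\ \cite{adams} prove NP-completeness for bipartite perfect matchings, which is our bijective problem with unary constraints.
Boolean languages have been classified for uniqueness by Juban \cite{juban} and studied for formula minimization by Hemaspaandra and Schnoor \cite{hs}.

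\subsection{Approximation in the Polynomial Hierarchy}

Umans \cite{umans} introduced the idea of encoding an existential assignment by its neighborhood in a disperser, and we use this idea.
Ta-Shma et al.\ \cite{tuz} sharpened his factors to $n^{1-\eps}$ for problems such as succinct set cover.
In that problem the minimizing player cannot disable the variables that hold the opponent's computation, whereas a repair can.
For variants of DNF minimization, Dick and Umans \cite{dick} obtain the factors $n^{1/3-\eps}$ and $n^{1/2-\eps}$, with a matching oracle algorithm in one case.
We also use the expanders of Guruswami et al.\ \cite{guv}, the two-phase routing of Valiant and Brebner \cite{vb}, and a search over prefixes familiar from streaming algorithms \cite{cm}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Problem and Shortcut, after \cite{tin}]
A \emph{problem} $\cP=(N,S,C,\phi^*)$ consists of finite sets of outputs $N$, concepts $S$ and constraints $C$, and an intended mapping $\phi^*:N\to S$.
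In a \emph{base} problem, a mapping is \emph{valid} if it satisfies $C$.
In a \emph{bijective} problem, $|N|=|S|$ and a valid mapping must also be a bijection.
The mapping $\phi^*$ is assumed valid.
The other valid mappings are the \emph{shortcuts}, and their number is $k=SM(\cP)$.
\end{definition}

We omit the dataset of \cite{tin}, which plays no role here.
Each constraint has an explicit scope and can be evaluated in polynomial time.
The \emph{constraint graph} $G_C$ joins two distinct outputs when they share a scope.

\begin{definition}[Repair]
Let $\Delta(\phi)=\{n\in N:\phi(n)\ne\phi^*(n)\}$.
A set $P\subseteq N$ is a \emph{repair} if it meets $\Delta(\phi)$ for every shortcut $\phi$.
Equivalently, the pins $\phi(n)=\phi^*(n)$ for $n\in P$ leave no shortcut.
The least size of a repair is $\rho(\cP)$.
\emph{Verification} asks whether $k=0$, \emph{counting} asks for $k$, and \emph{minimal repair} asks whether $\rho\le\ell$ for a given $\ell$.
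\end{definition}

\begin{remark}[Libraries of Pins]\label{rem:library}
Minimal repair is in $\Sig$: guess $P$, then check all mappings.
The same holds for the version in \cite{tin}, where conjunctions of pins are chosen from a given library.
Our lower bounds apply to that version by taking the library of all single pins.
\end{remark}

\begin{definition}[Constraint Language]
A \emph{language} $\Lambda$ is a finite set of relations on a fixed finite set $S\supseteq\{0,1\}$.
A problem over $\Lambda$ is a base problem whose constraints apply these relations to tuples of outputs.
A \emph{polymorphism} is an operation on $S$ that preserves each relation when applied coordinatewise.
It is \emph{idempotent} if $f(s,\dots,s)=s$ for all $s$.
The language is \emph{projective} if all its idempotent polymorphisms are projections.
\end{definition}

Examples of projective languages are the 3-clauses, and disequality on three or more concepts \cite{gl}.
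Most of our reductions have the following form.

\begin{definition}[Local Copy]
A problem $\cP'$ is a \emph{$b$-local copy} of $\cP$ if there is a bijection $\phi\mapsto\phi'$ between their valid mappings, matching the intended ones, such that:
\begin{enumerate}
\item for each output $n'$ of $\cP'$, the value $\phi'(n')$ is determined by the values of $\phi$ on a fixed set of at most $b$ outputs;
\item for each output $n$ of $\cP$, the value $\phi(n)$ is determined by the value of $\phi'$ on one fixed output.
\end{enumerate}
\end{definition}

\begin{proposition}[Transfer of Repairs]\label{prop:local}
If $\cP'$ is a $b$-local copy of $\cP$, then $SM(\cP')=SM(\cP)$ and $\rho(\cP)/b\le\rho(\cP')\le\rho(\cP)$.
\end{proposition}

\begin{proof}
The bijection gives the first claim.
Take a repair $P$ of $\cP$ and replace each member by the output given by (2).
If $\phi'$ takes the intended values on these outputs, then $\phi$ does so on $P$, so both are intended.
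Hence $\rho(\cP')\le\rho(\cP)$.
The same argument with (1) gives $\rho(\cP)\le b\,\rho(\cP')$.
\end{proof}

\section{Theoretical Framework}\label{sec:framework}

We first obtain the gap with small circuits as constraints.
We then replace the circuits by simple constraints at linear cost.

\subsection{Shortcuts That Survive Pinning}

Let $\psi(x,y)$ be a 3-CNF formula with $x,y\in\{0,1\}^\lambda$ and at most $\lambda$ clauses.
Call $y$ a \emph{refutation} of $x$ if $\psi(x,y)$ is true.
Deciding whether some $x$ has no refutation is $\Sig$-complete \cite{wrathall}.
Fix an integer $d\ge4$.
By adding unused variables, we assume that $\lambda$ is a power of two and is sufficiently large in terms of $d$.
Put $q=\lambda^d$ and $V=\mathbb{F}_q^{\,d}$.

\begin{proposition}[Expander, from \cite{guv}]\label{prop:guv}
To each binary string $u$ of length at most $\lambda$ one can assign a set $\Gamma(u)\subseteq V$ of size $q$ such that $\Gamma(X)=\bigcup_{u\in X}\Gamma(u)$ satisfies
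\[
|\Gamma(X)|\ge 2|X|\qquad\text{whenever } |X|\le q^{d-3}.
\]
The test $v\in\Gamma(u)$ has a circuit of size $\lambda^{O(1)}$, constructible in polynomial time, where the exponent does not depend on $d$.
\end{proposition}

\begin{proof}
Let $E$ be irreducible of degree $\lambda+1$ over $\mathbb{F}_q$ and let $h\geq 2$ be a power of two.
For a polynomial $f$ of degree at most $\lambda$, put $f_i=f^{h^i}\bmod E$ and
\[
\Gamma(f)=\{(a,f_0(a),\dots,f_{d-2}(a)):a\in\mathbb{F}_q\}.
\]
Theorem 3.3 of \cite{guv} states that $|\Gamma(X)|\ge\bigl(q-\lambda(h-1)(d-1)\bigr)|X|$ for every set $X$ of at most $h^{d-1}$ such polynomials.
Take $h=\lambda^{d-2}$.
The factor is at least $\lambda^{d-1}(\lambda-d+1)\ge2$, and $h^{d-1}\ge q^{d-3}$.
Identify $u$ with the polynomial whose coefficients, from the leading one down, are $1u$.

The field and $E$ can be found in deterministic polynomial time in characteristic two \cite{shoup}.
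For large $\lambda$, field elements have at most $\lambda$ bits.
The test takes $a=v_1$ and needs at most $d^2\log_2\lambda\le\lambda$ squarings modulo $E$ and at most $\lambda$ evaluations.
\end{proof}

\begin{theorem}[Gap for Circuit Constraints]\label{thm:gap}
For every sufficiently large constant $d$, one can construct from $\psi$, in polynomial time, a base problem with $S=\{0,1\}$, $\phi^*\equiv0$ and circuits of fan-in at most two as constraints, such that:
\begin{enumerate}
\item \emph{Size:} $|N|\ge q^d$, each circuit has at most $q^2$ inputs, and $|N|$ plus the total number of gates is at most $q^{d+3}$.
\item \emph{Cheap case:} If some $x$ has no refutation, then $\rho\le q^2$.
\item \emph{Expensive case:} If every $x$ has a refutation, then $\rho>q^{d-4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction:}
Arrange $\{0,1\}^\lambda$ on a cycle in lexicographic order.
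The strings with prefix $u$ form an interval $I_u$.
Say that $u'$ \emph{follows} $u$ if the least element of $I_{u'}$ is the cyclic successor of the greatest element of $I_u$.

Call the elements of $V$ \emph{cells}.
Two cells are \emph{adjacent} if they differ in at most one coordinate; in particular, each cell is adjacent to itself.
Each cell has $\lambda^2$ \emph{slots}, and each slot consists of $5\lambda$ Boolean outputs.
A slot is \emph{empty} if all its bits are $0$.
A \emph{record} consists of a flag bit equal to $1$, a string $u$ of length at most $\lambda$, a string $y\in\{0,1\}^\lambda$, a phase $j\in\{0,\dots,2d\}$, and a pointer to a slot in an adjacent cell.
For large $\lambda$, a record fits in a slot.

Each slot, in a cell $v$ say, has one constraint.
It requires that the slot be empty, or hold a record whose pointer leads to a record, called its successor, subject to the following rules.
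\begin{itemize}
\item If $j<2d$, the successor has phase $j+1$ and the same string $u$.
\item If $j=2d$, the successor has phase $0$ and a string that follows $u$. In addition,
\begin{equation}\label{eq:pass}
v\in\Gamma(u),\qquad\text{or}\qquad |u|=\lambda\text{ and }\psi(u,y)\text{ is true}.
\end{equation}
\end{itemize}
The all-zero mapping is valid.

\emph{(1) Size:}
A constraint selects one of at most $dq\lambda^2$ slots and then performs tests of size $\lambda^{O(1)}$.
For large $\lambda$ it thus has at most $q\lambda^{c}$ gates and inputs, where $c$ is an absolute constant.
This is at most $q^2$ when $d\ge c$.
There are $\lambda^2q^d$ constraints and $5\lambda^3q^d$ outputs, which gives (1).

\emph{(2) Cheap case:}
Suppose that $x^*$ has no refutation.
For each prefix $u$ of $x^*$, pin the flags of all slots in the cells of $\Gamma(u)$.
This takes at most $(\lambda+1)q\lambda^2\le q^2$ pins.
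Any shortcut contains a record, from which we can follow successors forever.
The records of phase $2d$ met on the way have consecutive intervals, so one of these intervals contains $x^*$.
Its string $u$ is a prefix of $x^*$.
The second alternative of \eqref{eq:pass} fails, so this record lies in a cell of $\Gamma(u)$ and violates a pin.

\emph{(3) Expensive case:}
Let $|P|\le q^{d-4}$, and let $F$ be the set of cells that contain an output of $P$.
We construct a shortcut that leaves all cells of $F$ empty.

\emph{Step 1: Few cells are cut off.}
For $v,z\in V$, let $\pi(v,z)$ be the walk through the $d+1$ cells
\[
(z_1,\dots,z_j,v_{j+1},\dots,v_d),\qquad j=0,\dots,d.
\]
If $v$ and $z$ are independent and uniform, each of these cells is uniform.
Therefore
\begin{equation}\label{eq:load}
\sum_{v\in V}\Pr_z[a\in\pi(v,z)]\le d+1\qquad\text{for every cell }a.
\end{equation}
Let $B$ be the set of cells $v$ for which $\pi(v,z)$ meets $F$ with probability greater than $1/4$.
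Summing \eqref{eq:load} over $a\in F$ gives $|B|\le4(d+1)|F|$.
Hence $|B|+2\le q^{d-3}$ for large $\lambda$.

\emph{Step 2: Few intervals cover the cycle.}
We maintain a set $U$ of strings whose intervals partition $\{0,1\}^\lambda$, and a set $X$ of strings.
Initially $U$ contains only the empty string and $X=\varnothing$.
Every string $u$ that enters $U$ is processed once, as follows.
\begin{itemize}
\item If $\Gamma(u)\setminus B$ contains a cell that is not yet assigned, assign one such cell to $u$.
\item Otherwise add $u$ to $X$. If moreover $|u|<\lambda$, replace $u$ in $U$ by $u0$ and $u1$.
\end{itemize}
After each step $|U|\le|X|+1$, so at most $|X|+1$ cells are assigned.
Every cell of $\Gamma(X)$ is assigned or lies in $B$.
Thus $|\Gamma(X)|\le|B|+|X|+1$.
If $|X|$ ever reached $|B|+2$, this would give $|\Gamma(X)|<2|X|$, contrary to Proposition~\ref{prop:guv}.
So the process ends with $t=|U|\le|B|+2$.

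Each string in $U$ that has no cell has length $\lambda$.
Give it a refutation and any unassigned cell outside $B$; there are enough cells because $2|B|+2\le|V|$.
List $U$ in cyclic order as $u_1,\dots,u_t$.
We now have distinct cells $v_1,\dots,v_t\notin B$ and strings $y_i$ such that each triple $(v_i,u_i,y_i)$ satisfies \eqref{eq:pass}.
Indices are read modulo $t$.

\emph{Step 3: Routing.}
Independently for each $i$, choose $z_i$ uniformly among the cells $z$ for which both $\pi(v_{i-1},z)$ and $\pi(v_i,z)$ avoid $F$.
At least half of all cells qualify.
Let $W_i$ follow $\pi(v_{i-1},z_i)$ and then $\pi(v_i,z_i)$ backwards.
It is a walk of $2d+1$ cells from $v_{i-1}$ to $v_i$ that avoids $F$.

Fix a cell $a$ and let $p_i=\Pr[a\in W_i]$.
With $z$ uniform in $V$,
\[
p_i\le2\Pr_z[a\in\pi(v_{i-1},z)]+2\Pr_z[a\in\pi(v_i,z)].
\]
The $v_i$ are distinct, so \eqref{eq:load} gives $\sum_ip_i\le4(d+1)$.
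By independence, the probability that at least $\lambda$ walks visit $a$ is at most $(4d+4)^\lambda/\lambda!$.
For large $\lambda$ this is less than $\lambda^{-d^2}=1/|V|$.
So for some choice of the $z_i$, every cell receives at most $(2d+1)\lambda\le\lambda^2$ visits.

Give each visit its own slot.
At position $j\in\{0,\dots,2d\}$ of $W_i$, write a record with strings $u_i,y_i$ and phase $j$.
It points to the next position of $W_i$, or to position $0$ of $W_{i+1}$ if $j=2d$.
Leave all other slots empty.
This is a shortcut that vanishes on $P$, so $P$ is not a repair.
\end{proof}

The random choices serve only to show that a shortcut exists.
The reduction itself is deterministic.

\subsection{From Circuits to Equations}

\begin{definition}[Sum System]
A \emph{sum system} is a base problem with $S=\{0,1\}$ and $\phi^*\equiv0$ whose constraints are integer equations $w=x+y$ on three distinct outputs.
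We call its outputs \emph{variables} and require each of them to occur in an equation.
\end{definition}

\begin{proposition}[Removing Circuits]\label{prop:sum}
Let $\cP$ be a base problem with $S=\{0,1\}$ and $\phi^*\equiv0$ whose constraints are circuits of fan-in at most two, each with at most $b\ge1$ inputs.
Let $s$ be $|N|$ plus the total number of gates.
In polynomial time one can construct a sum system that is a $b$-local copy of $\cP$, contains $N$, and has $O(s)$ variables and equations.
\end{proposition}

\begin{proof}
Given variables $a,a'$, possibly equal, take fresh variables $p,f,f',e$ with
\[
a=p+f,\qquad a'=p+f',\qquad e=f+f'.
\]
Each value of $(a,a')$ has exactly one Boolean extension, and in it $p=a\wedge a'$ and $e=a\oplus a'$.
Apply this gadget to $(a,a)$ for every $a\in N$, so that every variable occurs.

Define the \emph{deviation} of a wire as the XOR of its value and its value on the all-zero input.
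The deviation of an input is the input itself.
The deviation of a gate is a function of the deviations $a,a'$ of its inputs that vanishes at $(0,0)$.
It is therefore the XOR of some of $a$, $a'$ and $a\wedge a'$, where the empty XOR is $a\oplus a$.
A bounded number of gadgets computes it.

Each circuit accepts the all-zero input, so it accepts exactly when the deviation $o$ of its last gate is $0$.
Enforce this by $\alpha=\beta+o$, $\beta=\alpha+o$ and $o=\alpha+\beta$ with fresh $\alpha,\beta$; the only solution is zero.
Thus exactly the valid mappings extend, each in one way, and every new variable depends on at most $b$ old ones.
\end{proof}

\subsection{From Equations to Simple Constraints}

Each construction in this subsection runs in polynomial time.
It produces at least as many outputs as the sum system has variables, and linearly many outputs and constraints.
We use the observation that
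\begin{equation}\label{eq:one}
w=x+y\iff\text{exactly one of the conditions } w=0,\ x=1,\ y=1\text{ holds}.
\end{equation}

An \emph{addition problem} is a bijective problem with $S=\{0,\dots,r-1\}$ whose constraints all have the form $\phi(n)+\phi(n')=c$.
As in MNIST-Half \cite{tin}, $n=n'$ is allowed.

\begin{proposition}[Addition Constraints]\label{prop:add}
Every sum system has a $3$-local copy that is an addition problem whose constraint graph is a disjoint union of paths.
\end{proposition}

\begin{proof}
\emph{Construction:}
We form \emph{groups} of signed outputs: $A_v,A'_v$ for each variable $v$, and $Z_e,Z'_e$ for each equation $e$.
Make a table with one row per variable and two rows per equation.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Row & $0$ & $1$ & $2$ & $3$\\
\midrule
variable $v$ & $+A'_v$ & $-A_v$ & $-A_v$ & blank\\
equation $e\colon w=x+y$, first row & $+A_x$ & $+A'_w$ & $-A_y$ & $-Z_e$\\
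equation $e\colon w=x+y$, second row & $+Z'_e$ & blank & $+A_y$ & $-Z_e$\\
\bottomrule
\end{tabular}
\end{center}
Number the rows from $0$, and let $r$ be $28$ times their number.
Let $N=S=\{0,\dots,r-1\}$, and let $\phi^*$ be the identity.
A digit $n$ has \emph{window} $\omega(n)=\lfloor n/7\rfloor$ and \emph{offset} $n\bmod7$.
An entry in row $i$ and column $o$ puts four outputs into the named group:
\begin{itemize}
\item those at offset $o$ in windows $4i$ and $4i+3$, with the sign shown;
\item those at offset $3-o$ in windows $4i+1$ and $4i+2$, with the opposite sign.
\end{itemize}
Write $\sigma(n)=\pm1$ for the sign.
Since $4i-(4i+1)-(4i+2)+(4i+3)=0$, every group $G$ satisfies
\begin{equation}\label{eq:balance}
\sum_{n\in G}\sigma(n)=0,\qquad\sum_{n\in G}\sigma(n)\,\omega(n)=0.
\end{equation}
Order each group as a path with alternating signs, and impose $\phi(n)+\phi(n')=n+n'$ on consecutive members.
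These constraints say exactly that $\phi(n)=n+\sigma(n)t_G$ on $G$ for some integer \emph{shift} $t_G$.
Fix every ungrouped output by $\phi(n)+\phi(n)=2n$.

\emph{Windows are preserved:}
A valid bijection $\phi$ permutes the grouped digits, and their offsets are at most $3$.
Adding two of them causes no carry in base $7$.
So consecutive members of a path satisfy $\omega(\phi(n))+\omega(\phi(n'))=\omega(n)+\omega(n')$.
Hence $\omega(\phi(n))=\omega(n)+\sigma(n)\tau_G$ on $G$ for some integer $\tau_G$.
By bijectivity and \eqref{eq:balance},
\[
0=\sum_{n\in N}\bigl(\omega(\phi(n))^2-\omega(n)^2\bigr)
=\sum_G\Bigl(2\tau_G\sum_{n\in G}\sigma(n)\omega(n)+|G|\tau_G^2\Bigr)
=\sum_G|G|\,\tau_G^2 .
\]
All $\tau_G$ vanish, so $\phi$ permutes each window.
The four windows of a row are copies or reflections of one another.
Valid mappings therefore correspond exactly to choices of shifts for which, in each row, the map $o\mapsto o\pm t_G$ permutes the non-blank columns.

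\emph{Solving the rows:}
The row of $v$ requires $(t_{A'_v},1-t_{A_v},2-t_{A_v})$ to be a permutation of $(0,1,2)$.
This means $t_{A_v}\in\{0,1\}$ and $t_{A'_v}=2t_{A_v}$.
Read $t_{A_v}$ as the value of $v$.
For an equation $e$, write $t=t_{Z_e}$ and $t'=t_{Z'_e}$.
Its rows require
\[
\{x,\ 1+2w,\ 2-y,\ 3-t\}=\{0,1,2,3\},\qquad\{t',\ 2+y,\ 3-t\}=\{0,2,3\}.
\]
The second condition gives $3-t\ne1$.
So exactly one of $x$, $1+2w$ and $2-y$ equals $1$, and $w=x+y$ by \eqref{eq:one}.
Conversely, the triples $(w,x,y)=(0,0,0)$, $(1,1,0)$ and $(1,0,1)$ have the unique completions $(t,t')=(0,0)$, $(3,3)$ and $(1,0)$.
Every shift depends on at most three variables, and any output in $A_v$ reveals $v$.
\end{proof}

A \emph{pair problem} is a bijective problem whose outputs are partitioned into pairs.
Each pair carries one constraint, which lists at most three allowed pairs of concepts.
Its constraint graph is a perfect matching.

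\begin{proposition}[Disjoint Pairs]\label{prop:pairs}
Every sum system has a $3$-local copy that is a pair problem.
\end{proposition}

\begin{proof}
We adapt the ring gadget for three-dimensional matching \cite{gj}.
For each equation $e$, create concepts $t_e$ and $g_e$, and a concept $f_{e,v}$ for each of its three variables.
For a variable $v$ that occurs in the equations $e_0,\dots,e_{p-1}$, create concepts $a_{v,i}$ with $i\in\mathbb{Z}/p$.

The occurrence of $v$ in $e=e_i$ receives a pair of outputs with one allowed value for each $\beta_i\in\{0,1\}$.
Its first entry is $a_{v,i+\beta_i}$.
Its second entry is $t_e$ if $v=\beta_i$ is one of the three conditions in \eqref{eq:one} for $e$, and is $f_{e,v}$ otherwise.
Each equation receives one further pair, with the allowed values $(f_{e,v},g_e)$ for its three variables $v$.
There are eight outputs and eight concepts per equation.

If the bits $\beta_i$ of $v$ are not all equal, then $\beta_i=1$ and $\beta_{i+1}=0$ for some $i$, and $a_{v,i+1}$ is used twice.
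So in a bijection they are equal, and their common value defines $v$.
The concept $t_e$ is then used exactly once if and only if $e$ holds.
In that case exactly one $f_{e,v}$ is free, and the further pair must take it, which completes a bijection.
Each output depends on at most three variables, and the second output of any occurrence of $v$ reveals $v$.
\end{proof}

\begin{proposition}[Projective Languages]\label{prop:proj}
Fix a projective language $\Lambda$ on $S$.
Every sum system $\cP$ can be turned into a problem $\cP'$ over $\Lambda$ with $\rho(\cP)/3\le\rho(\cP')\le\rho(\cP)+|S|$.
\end{proposition}

\begin{proof}
The \emph{indicator problem} \cite{jcg} has output set $S^3$.
For each $R\in\Lambda$ and each matrix with three rows from $R$, it imposes $R$ on the columns.
Its solutions are the ternary polymorphisms.

Take one copy for each equation $w=x+y$.
Identify its outputs $(0,1,1)$, $(0,1,0)$ and $(0,0,1)$ with $w$, $x$ and $y$.
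Identify $(s,s,s)$ with an output $c_s$ shared by all copies.
The intended mapping is the first projection on each copy.

Once every $c_s$ is pinned to $s$, each copy must be one of the three projections.
These give $(w,x,y)=(0,0,0)$, $(1,1,0)$ and $(1,0,1)$, so the pinned problem is a $3$-local copy of $\cP$.
Removing the $|S|$ pins cannot lower $\rho$ and raises it by at most $|S|$.
Now apply Proposition~\ref{prop:local}.
\end{proof}

\section{Algorithms and Complexity}\label{sec:complexity}

\subsection{Approximate Repair with a Solver}

We first record what the standard rounding of a hitting-set linear program achieves with an NP oracle.

\begin{proposition}[Logarithmic Approximation]\label{prop:lp}
If there are $k\ge1$ shortcuts, a randomized algorithm with an NP oracle finds a repair in expected polynomial time.
With probability at least $1/2$, its size is at most $\lceil\rho\ln(2k)\rceil$.
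\end{proposition}

\begin{proof}
Minimize $\sum_n\mu_n$ over $\mu\in[0,1]^N$, subject to $\sum_{n\in\Delta(\phi)}\mu_n\ge1$ for every shortcut $\phi$.
Finding a violated inequality is an NP search problem, so the ellipsoid method \cite{gls} solves this program with the oracle.
Its value is at most $\rho$.
Draw outputs independently with probabilities proportional to $\mu$ until the oracle confirms a repair.
After $|N|$ unsuccessful draws, return $N$.
Each draw meets a given $\Delta(\phi)$ with probability at least $1/\rho$.
So $T$ draws fail with probability at most $ke^{-T/\rho}$, which is at most $1/2$ for $T=\lceil\rho\ln(2k)\rceil$.
\end{proof}

\subsection{Complexity Results}

\begin{theorem}[Minimal Repair is $\Sig$-hard to Approximate]\label{thm:main}
Let $0<\eps<1/2$.
It is $\Sig$-hard to distinguish
\[
\rho\le|N|^{\eps}\qquad\text{from}\qquad\rho\ge|N|^{1-\eps}
\]
in each of the following families, even with $O(|N|)$ constraints:
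\begin{enumerate}
\item[(a)] addition problems whose constraint graph is a disjoint union of paths;
\item[(b)] pair problems;
\item[(c)] problems over any fixed projective language.
\end{enumerate}
In each family, minimal repair is thus $\Sig$-complete and $\Sig$-hard to approximate within $|N|^{1-\eps}$.
In (a) and (b), verification is coNP-complete and counting is \#P-complete.
\end{theorem}

\begin{proof}
\emph{Gap:}
Take $d\ge11/\eps$ large enough for Theorem~\ref{thm:gap}.
Apply that theorem, then Proposition~\ref{prop:sum} with $b=q^2$, and then Proposition~\ref{prop:add}, \ref{prop:pairs} or \ref{prop:proj}.
For large $\lambda$, the result has $q^d\le|N|\le q^{d+4}$.
By Propositions~\ref{prop:local} and~\ref{prop:proj}, the cheap case gives
\[
\rho\le q^2+O(1)\le q^3\le|N|^{3/d}\le|N|^{\eps},
\]
and the expensive case gives
\[
\rho\ge\frac{q^{d-4}}{3q^2}\ge q^{d-7}\ge|N|^{1-11/(d+4)}\ge|N|^{1-\eps}.
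\]
An approximation within $|N|^{1-\eps}$ would decide the gap problem with parameter $\eps/3$.
Membership in $\Sig$ is Remark~\ref{rem:library}.

\emph{Verification and counting:}
Shortcuts can be recognized in polynomial time, which gives membership in coNP and \#P.
For hardness, take a CNF formula $\chi(y)$ and, as in \cite{tin}, a fresh variable $a$.
Use one circuit that accepts when $(a,y)$ is all zero, or when $a=1$ and $\chi(y)$ holds.
Its shortcuts correspond to the models of $\chi$.
Propositions~\ref{prop:sum}, \ref{prop:add} and \ref{prop:pairs} preserve their number.
\end{proof}

Both known ratios are therefore optimal in the exponent: $|N|$ for greedy repair, and $O(\log(k+1))$ in Proposition~\ref{prop:lp}.
Indeed, $\log(k+1)\le|N|\log|N|$ for bijective problems, so the ratio $(\log(k+1))^{1-\eps}$ is also $\Sig$-hard.
Achieving it with randomness and an NP oracle would give $\Sig\subseteq\mathrm{BPP}^{\mathrm{NP}}$ and collapse the polynomial hierarchy.

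\begin{remark}[Bijectivity and Discrimination]
Without bijectivity, addition constraints are easy.
One value determines a whole component of $G_C$, so the solutions of each component can be listed.
Then $k+1$ is the product of their numbers, and $\rho$ is the number of components with more than one solution.
Bijectivity alone thus moves minimal repair from P to $\Sig$-complete.
The hard instances also have the discrimination property of \cite{tin}, which forbids two valid mappings that differ by a transposition.
In Proposition~\ref{prop:add}, two distinct valid mappings differ on a whole group $A_v$, which has at least eight outputs.
\end{remark}

We next locate the boundary of hardness.
A graph class is \emph{hereditary} if it is closed under isomorphism and induced subgraphs.
An FPRAS is a fully polynomial randomized approximation scheme.

\begin{theorem}[Dichotomy for Constraint Graphs]\label{thm:graphs}
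Let $\cG$ be a hereditary class with arbitrarily large graphs, and consider bijective problems promised to have $G_C\in\cG$.
\begin{enumerate}
\item If the matchings in $\cG$ have bounded size, then verification is in P, counting has an FPRAS, and minimal repair is NP-complete.
\item Otherwise, verification is coNP-complete, counting has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$, and minimal repair is $\Sig$-complete with the gap of Theorem~\ref{thm:main}.
\end{enumerate}
In both cases, exact counting is \#P-complete under Turing reductions.
\end{theorem}

In the first case, fixing the values on a small vertex cover leaves a bipartite matching problem.
In the second, Ramsey's theorem lets us embed all pair problems.
The full proof is in Appendix~\ref{app:graphs}.

\begin{theorem}[Trichotomy for Boolean Languages]\label{thm:boolean}
Let $\Lambda$ be a language on $\{0,1\}$.
Minimal repair over $\Lambda$ is:
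\begin{enumerate}
\item in P, if $\Lambda$ is preserved by majority, $x\oplus y\oplus z$, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$;
\item NP-complete, if (1) does not apply and $\Lambda$ is preserved by $\wedge$ or $\vee$;
\item $\Sig$-complete with the gap of Theorem~\ref{thm:main}, in all other cases.
\end{enumerate}
\end{theorem}

In the first case, either the valid mappings form an affine space or the minimal sets $\Delta(\phi)$ are disjoint.
The second case encodes set cover, and the third is projective.
The full proof is in Appendix~\ref{app:boolean}.

\section{Conclusion}\label{sec:conclusion}

Minimal repair is $\Sig$-hard to approximate within $|N|^{1-\eps}$, already for sums of two digits and for disjoint pairs (Theorem~\ref{thm:main}).
This settles the exponent of the best ratio available to a solver-based method, provided the polynomial hierarchy does not collapse.
We also determined the complexity for every hereditary class of constraint graphs (Theorem~\ref{thm:graphs}) and every finite Boolean language (Theorem~\ref{thm:boolean}).

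These are worst-case results, and in the bijective setting the number of concepts grows with the instance.
Two questions remain open here.
One is to extend Theorem~\ref{thm:boolean} to larger fixed concept sets, where we treat only projective languages.
The other is the best polynomial-time ratio in the NP-complete cases.

\appendix
\section{Full Proofs}

\subsection{Dichotomy for Constraint Graphs}\label{app:graphs}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
\emph{Bounded matchings, algorithms:}
Let $W$ be the set of endpoints of a maximal matching of $G_C$.
It is a vertex cover of bounded size.
Every scope is a clique, so it has at most one output outside $W$.

Enumerate the injections $\alpha:W\to S$ that satisfy the constraints with scope inside $W$.
For each, form a bipartite graph $H_\alpha$ between $N\setminus W$ and $S\setminus\alpha(W)$.
Join $n$ to $s$ if $\alpha$, extended by $n\mapsto s$, satisfies all constraints on $n$.
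Valid mappings correspond to perfect matchings of these polynomially many graphs.
So their existence can be decided in polynomial time, even after unary constraints are added.

A shortcut exists exactly when some added constraint $\phi(n)=s$ with $s\ne\phi^*(n)$ leaves a valid mapping.
Hence verification is in P.
Pins are unary, so minimal repair is in NP.
Applying the FPRAS for bipartite perfect matchings \cite{jsv} to each $H_\alpha$ and summing approximates $k+1$.
The case $k=0$ is detected exactly.
Otherwise $k+1\le2k$, so subtracting $1$ at most doubles the relative error.

\emph{Bounded matchings, hardness:}
Large graphs with a bounded vertex cover have large independent sets, so $\cG$ contains all edgeless graphs.
With unary constraints, the valid mappings are the perfect matchings of an arbitrary bipartite graph that has one, and one of them can be found to serve as $\phi^*$.
Counting them is \#P-hard \cite{valiant}.
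Finding a smallest forcing set of a given one is NP-hard \cite{adams}, and this is minimal repair.

\emph{Unbounded matchings:}
We use a standard Ramsey argument, as in \cite{curt}.
Take a graph in $\cG$ with a very large matching $a_1b_1,a_2b_2,\dots$.
Color each pair $i<j$ by which of $a_ia_j$, $b_ib_j$, $a_ib_j$ and $b_ia_j$ are edges, and pass to $2t$ indices whose pairs all have the same color.
If the first or second kind of edge is present, we obtain $K_{2t}$.
Otherwise, if the third or fourth is present, the two halves of the indices give an induced $K_{t,t}$.
If none is present, we obtain an induced matching with $t$ edges.

One outcome occurs for infinitely many $t$, and hence for all $t$ by heredity.
Each of these three graphs on $2t$ vertices has a perfect matching.
So adding binary constraints that are always true puts the constraint graph of any pair problem into $\cG$.
This changes neither $N$ nor the valid mappings, and Theorem~\ref{thm:main}(b) applies.
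Finally, an FPRAS would decide whether $k=0$ with bounded error, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Trichotomy for Boolean Languages}\label{app:boolean}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
We use two classical facts.
First, suppose that none of the four operations in (1) preserves $\Lambda$.
By Post's classification \cite{post}, the idempotent polymorphisms are then exactly the projections, exactly the conjunctions of nonempty sets of arguments, or exactly the corresponding disjunctions.
So (3) follows from Theorem~\ref{thm:main}(c).

Second, satisfiability with constants is in P for languages preserved by $\wedge$, $\vee$, majority or $x\oplus y\oplus z$ \cite{schaefer}.
This covers (1) and (2), since setting $y=z$ in the last two operations of (1) gives $\wedge$ and $\vee$.
In these cases we can test in polynomial time whether a set $T$ contains $\Delta(\phi)$ for some shortcut $\phi$: pin $N\setminus T$, and try flipping each member of $T$.
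In particular, minimal repair is in NP.

\emph{(1) Polynomial cases:}
If $x\oplus y\oplus z$ is a polymorphism, the valid mappings form a coset $\phi^*+L$ over $\mathbb{F}_2$, given by linear equations.
A set $P$ is a repair exactly when the projection of $L$ to $P$ is injective.
Thus $\rho=\dim L$.

For the other three operations, we show that the inclusion-minimal sets $\Delta(\phi)$ of shortcuts are pairwise disjoint.
Let two such sets $\Delta(\phi)$ and $\Delta(\phi')$ meet.
It suffices to find a valid mapping that differs from $\phi^*$ exactly on their intersection, since minimality then makes them equal.
For majority, take $\mathrm{maj}(\phi^*,\phi,\phi')$.

For $x\wedge(y\vee z)$, the mapping $\phi\wedge\phi^*$ is valid and differs from $\phi^*$ exactly on $\{n\in\Delta(\phi):\phi^*(n)=1\}$.
By minimality, $\phi^*$ is constant on $\Delta(\phi)$.
The same holds for $\Delta(\phi')$, and the two constants agree because the sets meet.
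If the constant is $0$, take $\phi\wedge\phi'$.
If it is $1$, take $\phi^*\wedge(\phi\vee\phi')$.
The operation $x\vee(y\wedge z)$ is dual.

Now start with $P=\varnothing$.
While $P$ is not a repair, use the test above to shrink $N\setminus P$ to a minimal set $\Delta(\phi)$, and add one of its members to $P$.
This uses one pin for each minimal set, which is optimal by disjointness.

\emph{(2) NP-hardness:}
By duality, assume that the idempotent polymorphisms are the disjunctions.
Set cover is NP-hard when all sets have three elements and every element lies in some set \cite{gj}.
Take a variable for each element.
For each set $\{a,b,c\}$, add fresh variables $p,w$ with $p=a\vee b$ and $w=p\vee c$.
The intended solution is zero.
Pinning a variable forces to zero exactly the elements of which it is the disjunction, and any pin can be replaced by a pin on a suitable $w$.
So the least size $\rho_0$ of a repair is the least size of a cover.

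Take three disjoint copies of this system.
Apply the construction of Proposition~\ref{prop:proj} to each equation $w=x\vee y$, with $c_0$ and $c_1$ shared throughout.
When $c_0$ and $c_1$ are pinned, each indicator problem takes the disjunction of a nonempty set $J\subseteq\{1,2,3\}$ of coordinates.
Then $x=1$ exactly when $2\in J$, $y=1$ exactly when $3\in J$, and $w=x\vee y$.

The zero solution extends only by $J=\{1\}$, which is the intended mapping.
Every other solution has an extension with $1\in J$ everywhere.
In that extension, the remaining outputs $(1,0,0)$, $(1,1,0)$ and $(1,0,1)$ keep their intended value $1$, so pinning them does not help.
The problem with $c_0,c_1$ pinned therefore needs exactly $3\rho_0$ further pins.
Without these two pins, $3\rho_0\le\rho\le3\rho_0+2$.
Hence $\rho_0\le\ell$ if and only if $\rho\le3\ell+2$.
\end{proof}

\end{document}
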